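# Deterministic Matrix Completion on Symmetric Graphs: A Phase Transition Narrower than √r

Claude

*Autonomous unpublished manuscript*

## Abstract

Burnwal and Vidyasagar observed numerically that, when a random low-rank matrix is sampled on the edges of an LPS Ramanujan graph, the success rate of nuclear norm minimization collapses within a few steps of the rank. We ask how much of this sharpness is forced by the symmetry of the graph.

Let $p_r$ be the probability of recovering an orthogonally invariant random matrix of rank $r$ from a fixed sample set. Let $\omega$ be the size of the smallest orbit of a row or column under the automorphisms of that set. For ranks up to half the smaller dimension, we prove
$$p_{r-1}-p_r\ \ge\ c\,p_r(1-p_r)\sqrt{\log(2\min\{r,\omega\})/r}.$$
So on a sparse vertex-transitive graph, such as an LPS graph, a transition located at rank $r_0$ has width $O(\sqrt{r_0/\log r_0})$. The same holds for stable recovery. Without symmetry the width can be of order $\sqrt{r_0}$, and the dependence on $\omega$ is optimal for $\omega$ up to $r_0$. The result is an analogue of the Friedgut–Kalai theorem in which the parameter is the rank.

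## 1 Introduction

### 1.1 General Statement

In deterministic matrix completion the observed positions are fixed in advance, usually as the edges of an expander. Burnwal and Vidyasagar [1] tested this on the Lubotzky–Phillips–Sarnak (LPS) graphs with 1,092 vertices. For degrees 198, 230 and 294, random matrices were recovered up to ranks 62, 75 and 102. A few ranks later, none were. They note that a theory for this transition is lacking.

The usual theory of phase transitions draws on the randomness of the measurements, and here there is none. However, LPS graphs have a feature that the recovery theorems ignore: they are Cayley graphs, so all rows look alike and all columns look alike. We show that this feature by itself narrows the transition.

### 1.2 Problem Definition

Fix $\Omega\subseteq[n_1]\times[n_2]$ with indicator matrix $E_\Omega$, and put $n=\min\{n_1,n_2\}$. A matrix $X$ is **exactly recovered** if it is the unique solution of
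$$\min\|Z\|_*\quad\text{subject to}\quad E_\Omega\circ Z=E_\Omega\circ X. \tag{1}$$
Given $\gamma>0$, it is **$\gamma$-stably recovered** if
$$\|X+H\|_*\le\|X\|_*\ \Longrightarrow\ \|H\|_F\le\gamma\|E_\Omega\circ H\|_F .$$
This implies exact recovery. It also bounds the error of the noise-constrained version of (1) by $2\gamma$ times the noise level.

Fix one of these notions of success. Let $p_r$ be its probability for a random matrix of rank $r$ whose law is invariant under left and right orthogonal multiplication. A product of two Gaussian factors is an example. By Lemma 1 below, $p_r$ does not depend on the choice of this law and is nonincreasing in $r$. Also $p_0=1$.

The **critical rank** $r_0$ is the least $r$ with $p_r<1/2$. The **$\varepsilon$-width** of the transition is the number of ranks with $\varepsilon\le p_r\le1-\varepsilon$.

An automorphism of $\Omega$ is a pair of row and column permutations that preserves $\Omega$. We write $\omega$ for the smallest size of an orbit of a row or column. If $E_\Omega$ is the adjacency matrix of a Cayley graph, then $\omega=n$.

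### 1.3 Contributions of the Present Paper

We show that the largest possible width, given $r_0$ and $\omega\le r_0$, has order $\sqrt{r_0/\log(2\omega)}$. The upper bound requires no spectral gap and no knowledge of where the transition lies. We do not prove that the width is bounded on LPS graphs, as the experiments in [1] suggest it may be.

## 2 Literature Review

### 2.1 Recovery Guarantees

Candès and Recht [2] introduced (1) for random sample sets. The optimal order $\mu_0nr\log n$ of the sample size at coherence $\mu_0$ has recently been reached [3]; see also [4]. Sufficient conditions for fixed sample sets appear in [1, 5, 6]. Such results leave at least a constant factor between success and failure, so they do not bound the width on the scale considered here.

### 2.2 Phase Transitions with Random Measurements

For Gaussian measurements, Amelunxen, Lotz, McCoy and Tropp [7] locate the transition and bound its width. Goldstein, Nourdin and Peccati [8] determine its profile. Both use the rotation invariance of the null space, which a fixed sample set lacks.

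### 2.3 Sharp Thresholds

Friedgut and Kalai [9], building on Kahn, Kalai and Linial [10], proved that a monotone property of $N$ bits with a transitive symmetry group has threshold width $O(1/\log N)$. Keller, Mossel and Sen [11] found a Gaussian counterpart with a gain of $\sqrt{\log N}$. In those results the group permutes independent coordinates, and the property is monotone in each of them. Here the group permutes rows and columns, whereas monotonicity holds under deletion of singular pairs. Rossman [12] proved that monotone properties of subspaces of $\mathbb F_q^n$ have bounded width. Theorem 2 shows that this fails in our setting.

We borrow three ideas.

- Analyzing a Radon transform by spherical harmonics along a martingale follows Klartag and Regev [13].
- Gaining the square root of a logarithm by applying a basic isoperimetric bound after a random restriction follows Eldan, Kindler, Lifshitz and Minzer [14].
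- Bounding an eigenvalue through its multiplicity is the device of Sarnak and Xue [15].

## 3 New Results

### 3.1 Theorem Statement

Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

**Theorem 1.** *For every $\Omega$, for exact or $\gamma$-stable recovery, and for $1\le r\le n/2$,*
$$p_{r-1}-p_r\ \ge\ c\,p_r(1-p_r)\sqrt{\frac{\log(2\min\{r,\omega\})}{r}}. \tag{2}$$

**Corollary 1.** *Suppose some row or column contains $d\le n/2$ samples. Put $\lambda_0=\log(2\min\{r_0,\omega\})$. Then $r_0\le d+1$, and for $0<\varepsilon<1/2$ the $\varepsilon$-width is at most*
$$C\sqrt{r_0/\lambda_0}\,\log(1/\varepsilon)+C\log^2(1/\varepsilon).$$
*In particular, for a vertex-transitive graph of degree at most $n/2$, it is $O_\varepsilon\big(\sqrt{r_0/\log(2r_0)}\big)$.*

*Proof.* By Lemma 1, $p_r=0$ for $r>d$, so (2) holds at every rank. The square root in (2) is nonincreasing in the integer $r$. Hence it is at least $\theta=\sqrt{\lambda_0/(r_0+h)}$ for $r\le r_0+h$, where $h\ge0$.

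For $r_0<r\le r_0+h$, (2) gives $p_{r-1}\ge(1+c\theta)p_r$. For $r<r_0$ it gives $1-p_{r-1}\le(1-c\theta)(1-p_r)$. So $p_{r_0+h}$ and $1-p_{r_0-1-h}$, when defined, are at most $e^{-ch\theta}$. Solve $e^{-ch\theta}<\varepsilon$ for $h$. ∎

### 3.2 Optimality

**Theorem 2.** *For all large $m$ and all $1\le\omega\le m$, there is a square sample set with smallest orbit size $\omega$, satisfying the hypothesis of Corollary 1, with the following property. For exact recovery, $r_0=(1+o(1))m$ and the $\frac14$-width is at least $c\sqrt{m/\log(2\omega)}$.*

The case $\omega=1$ shows that no argument valid for all sample sets can give a width of smaller order than $\sqrt{r_0}$.

## 4 Preliminary Results

The plan is to reveal the singular pairs one at a time. Each pair changes the conditional success probability by approximately a quadratic form. Monotonicity forces this form to be small unless a few eigenvalues dominate it. Symmetry rules out such dominance until only about $r/\log\min\{r,\omega\}$ pairs remain. Those last pairs are handled by a square-root bound.

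Give $\mathbb G=O(n_1)\times O(n_2)$ its Haar measure. Denote the columns of the two factors by $u_i$ and $v_i$, and put
$$W_k=\sum_{i\le k}u_iv_i^\top,\qquad \nu=n_1+n_2 .$$
We regard elements of $\mathbb G$ as block diagonal $\nu\times\nu$ matrices, with blocks indexed by $\beta\in\{1,2\}$. For functions, $\|\cdot\|$ is the $L^2$ norm. Let $\Gamma\subset\mathbb G$ be the group of signed permutation matrices whose permutation parts form an automorphism of $\Omega$. It contains all diagonal sign matrices.

A Borel family $\mathcal G$ of partial isometries is **hereditary** if $W_k\in\mathcal G$ implies $W_{k-1}\in\mathcal G$, at every point of $\mathbb G$. Its **link** at $W_j$ consists of the partial isometries $W'$ from $\{v_1,\dots,v_j\}^\perp$ to $\{u_1,\dots,u_j\}^\perp$ with $W_j+W'\in\mathcal G$. A link is hereditary, and may be empty.

### 4.1 Monotonicity

**Lemma 1.** *Success for a matrix with reduced singular value decomposition $U\Sigma V^\top$ depends only on its polar factor $UV^\top$. The successful polar factors form a hereditary, $\Gamma$-invariant family $\mathcal G$, and $p_r=\mathbb P(W_r\in\mathcal G)$. If some row or column has fewer than $r$ samples, then $p_r=0$.*

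*Proof.* Let $X$ have polar factor $W_k$, and let $X'$ have polar factor $W_k$ or $W_{k-1}$. Then $X=W_kP$ and $X'=W_kP'$, where $P,P'\succeq0$ and $\operatorname{range}P'\subseteq\operatorname{range}P=\operatorname{range}W_k^\top$. For small $t>0$ we have $P-tP'\succeq0$, so $\|X-tX'\|_*=\|X\|_*-t\|X'\|_*$. Thus $\|X'+H\|_*\le\|X'\|_*$ implies
$$\|X+tH\|_*\le\|X-tX'\|_*+t\|X'+H\|_*\le\|X\|_* .$$
So success for $X$ implies success for $X'$, in either sense. The family is semialgebraic and clearly $\Gamma$-invariant. The polar factor of an invariant random matrix of rank $r$ has the law of $W_r$.

If $X$ solves (1), the subgradient condition gives a matrix $Y$ supported on $\Omega$ with
$$YV=U,\qquad Y^\top U=V,\qquad\|Y\|_{\rm op}\le1. \tag{3}$$
If row $i$ has fewer than $r$ samples, then row $i$ of $U$ lies in the span of fewer than $r$ prescribed rows of $V$. For independent Haar frames this has probability zero. Columns are treated in the same way. ∎

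### 4.2 The Effect of One Singular Pair

Decompose $L^2(S^{n_1-1}\times S^{n_2-1})=\bigoplus\mathcal H_{ab}$ into spherical harmonics of bidegree $(a,b)$. Write $M_{ab}$ for the components of a function $M$.

**Lemma 2.** *Let $2\le k\le n/2$, $\varphi\in L^2(\mathbb G)$, $w=(u_k,v_k)$ and $M=\mathbb E[\varphi\mid w]$.*

*(i) If $\varphi$ is a function of $W_k$, then $M_{ab}=0$ for odd $a+b$, and*
$$\operatorname{Var}M\le\min\{\tfrac34,\tfrac2k\}\operatorname{Var}\varphi,\qquad\sum_{a+b\ge4}\|M_{ab}\|^2\le\frac{C}{k^2}\operatorname{Var}\varphi .$$

*(ii) If in addition $k\ge20$, then $\sum(a+b)^4\|M_{ab}\|^2\le(C/k)\operatorname{Var}\varphi$.*

*(iii) If instead $\varphi$ is a function of $W_{k-1}$, then $M_{ab}=0$ unless $a$ and $b$ are even, and $\sum_{a+b\ge4}\|M_{ab}\|^2\le C(n-k)^{-2}\operatorname{Var}\varphi$.*

*Proof.* Let $W$ be $W_k$ or $W_{k-1}$, as appropriate. Take two copies $(u,v)$ and $(u',v')$ of $w$ that are conditionally independent given $W$. Put $\tau_1=\langle u,u'\rangle$ and $\tau_2=\langle v,v'\rangle$. The joint law of the copies is $\mathbb G$-invariant. So the Funk–Hecke formula gives
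$$\|\mathbb E[\psi(w)\mid W]\|^2=\sum\Lambda_{ab}\|\psi_{ab}\|^2,\qquad\Lambda_{ab}=\mathbb E\,P^{(1)}_a(\tau_1)P^{(2)}_b(\tau_2).$$
Here $P^{(\beta)}_a$ is the Gegenbauer polynomial of $S^{n_\beta-1}$, normalized to equal 1 at 1.

Take finitely supported weights $c_{ab}\ge0$ with $c_{00}=0$, and put $\psi=\sum c_{ab}M_{ab}$. Applying Cauchy–Schwarz to $\operatorname{Cov}(\varphi,\mathbb E[\psi(w)\mid W])$ gives
$$\sum c_{ab}\|M_{ab}\|^2\le\sup(c_{ab}\Lambda_{ab})\operatorname{Var}\varphi. \tag{4}$$
Monotone convergence extends this to infinitely supported weights.

Laplace's formula states that $P_a^{(\beta)}(\tau)=\mathbb E(\tau+\mathrm i\sqrt{1-\tau^2}\,z_\beta)^a$, where $z_\beta$ is a coordinate of a uniform unit vector in $\mathbb R^{n_\beta-1}$. Put $\rho_\beta^2=\tau_\beta^2+(1-\tau_\beta^2)z_\beta^2\le1$. Hölder's inequality gives
$$\Lambda_{ab}\le\max_\beta\mathbb E\rho_\beta^{a+b}.$$

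In case (i), $\tau_1=\tau_2$ is a coordinate of a uniform unit vector in $\mathbb R^k$. Its symmetry gives $\Lambda_{ab}=0$ for odd $a+b$. Since $n_\beta-1\ge k$, we have $\mathbb E\rho_\beta^2\le2/k-1/k^2$ and $\mathbb E\rho_\beta^4\le12/k^2$. Apply (4).

For (ii), use $s^4\rho^s\le C\rho^2(1-\rho^2)^{-4}$ for $s\ge2$. Since $1-\rho_\beta^2=(1-\tau_\beta^2)(1-z_\beta^2)$, the moment $\mathbb E(1-\rho_\beta^2)^{-8}$ is bounded for $k\ge20$. Cauchy–Schwarz gives $(a+b)^4\Lambda_{ab}\le C/k$.

In case (iii), $\tau_1$ and $\tau_2$ are independent coordinates of uniform unit vectors in dimensions $n_\beta-k+1$. This gives the parity statement and $\mathbb E\rho_\beta^4\le12/(n-k)^2$. ∎

The elements of $\mathcal H=\mathcal H_{20}\oplus\mathcal H_{11}\oplus\mathcal H_{02}$ are the forms $x^\top Ax$, where $x=(\sqrt{n_1}\,u,\sqrt{n_2}\,v)$ and $A$ is symmetric with traceless diagonal blocks. Multiplying the two blocks of $x$ by independent radial variables gives a standard Gaussian vector $g\in\mathbb R^\nu$. The squares and the product of these radial variables are within $Cn^{-1/2}$ of 1 in $L^2$. Together with $\|g^\top Ag\|^2=2\|A\|_F^2$, a blockwise computation gives
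$$\|A\|_F\le\|x^\top Ax\|\le\sqrt2\,\|A\|_F,\qquad\|g^\top Ag-x^\top Ax\|\le C\|A\|_F/\sqrt n. \tag{5}$$

For a hereditary family $\mathcal G$ and a rank $k$, write
$$f=\mathbf 1\{W_k\in\mathcal G\},\quad f'=\mathbf 1\{W_{k-1}\in\mathcal G\},\quad\sigma^2=\operatorname{Var}f,\quad\delta=\mathbb E(f'-f).$$

**Lemma 3.** *Let $2\le k\le n/2$. Let $x^\top Ax$ be the $\mathcal H$-component of $M=\mathbb E[f\mid w]$, and put $\mathcal E^2=\sigma^2/k^2+\delta/(n-k)$. Then*
$$\|A\|_F\le2\delta+C\mathcal E. \tag{6}$$
*Moreover, for every symmetric $B$ and every $t\ge1$,*
$$\|A\|_F\le\frac\delta t+3\|A-B\|_F+2t\|B\|_{\rm op}+Ce^{t^2/2}\mathcal E. \tag{7}$$

*Proof.* Put $M'=\mathbb E[f'\mid w]$. Heredity gives $M'\ge M$. We first relate the quadratic parts of these two functions.

Let $\psi\in\mathcal H_{20}$ have norm 1, and put $\Psi=\sum_{i<k}\psi(u_i)$. Since $\psi$ is a traceless quadratic form, $\sum_{i\le n_1}\psi(u_i)=0$. By exchangeability,
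$$\mathbb E\Psi^2\le k-1,\qquad\mathbb Ef\Psi=(k-1)\langle M,\psi\rangle,\qquad\mathbb Ef'\Psi=-(n_1-k+1)\langle M',\psi\rangle .$$
Also $|\mathbb E(f'-f)\Psi|\le\sqrt{\delta k}$. Therefore
$$\Big\|M'_{20}+\frac{k-1}{n_1-k+1}M_{20}\Big\|\le\sqrt{\frac{\delta}{n-k}},$$
and likewise in bidegree $(0,2)$.

For a matrix $B$, let $\widetilde B$ be obtained by multiplying its diagonal blocks by the factors $n_\beta/(n_\beta-k+1)\in[1,2]$. By Lemma 2, (5) and $\operatorname{Var}f'\le\sigma^2+\delta$,
$$0\le M'-M=\delta-g^\top\widetilde Ag+R,\qquad\|R\|\le C\mathcal E .$$

Let $S$ be symmetric with $\|S\|_{\rm op}\le1/2$, and let $\chi$ be the density of $N(0,I+S)$ with respect to $N(0,I)$. Then $\|\chi\|=\det(I-S^2)^{-1/4}\le e^{\|S\|_F^2/2}$. Multiply the last display by $\chi(g)$ and integrate. Since $\operatorname{tr}\widetilde A=0$,
$$\langle\widetilde A,S\rangle\le\delta+Ce^{\|S\|_F^2/2}\mathcal E. \tag{8}$$
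Taking $S=A/(2\|A\|_F)$ proves (6).

If $\|B\|_F\le2t\|B\|_{\rm op}$, then (7) follows from the triangle inequality. Otherwise take $S=tB/\|B\|_F$ in (8), and use
$$\langle\widetilde A,B\rangle\ge\|B\|_F^2-2\|A-B\|_F\|B\|_F.$$
This gives $\|B\|_F\le2\|A-B\|_F+(\delta+Ce^{t^2/2}\mathcal E)/t$, and (7) follows. ∎

**Lemma 4.** *There is an absolute constant $K$ such that $\sigma^2\le K\sqrt k\,\delta$ for every hereditary family and every $1\le k\le n/2$.*

*Proof.* If $k=1$, either the family is empty or $f'=1$. In both cases $\sigma^2\le\delta$.

For $k\ge2$, consider the link at one singular pair, at rank $k-1$. Its success probability is $M$, and its value of $\delta$ has mean $\delta$. Moreover,
$$\sigma^2=\mathbb EM(1-M)+\operatorname{Var}M. \tag{9}$$
Since $\operatorname{Var}M\le\frac34\sigma^2$, induction gives $\sigma^2\le4^{k-1}\delta$. This settles all $k\le k_0$, for any fixed $k_0$, once $K\ge4^{k_0}$.

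Now let $k>k_0$, assume the lemma for $k-1$, and suppose $\sigma^2>K\sqrt k\,\delta$. By Lemma 2 and (6),
$$\operatorname{Var}M\le C\Big(\delta^2+\frac\delta k+\frac{\sigma^2}{k^2}\Big)\le C\sigma^2\Big(\frac1{K^2k}+\frac1{k^{3/2}}\Big)\le\frac{\sigma^2}{2k},$$
provided $k_0$ and $K$ are large. Then (9) gives $\sigma^2\le\sigma^2\sqrt{1-1/k}+\sigma^2/(2k)<\sigma^2$, a contradiction. ∎

### 4.3 Approximation by Polynomials

Let $\partial^{(1)}_{il}$ be differentiation along the rotation of the columns $u_i,u_l$ in their plane. Define $\partial^{(2)}_{il}$ likewise for $v_i,v_l$. Put
$$\mathcal L=-\sum_\beta\frac1{n_\beta}\sum_{i<l}\big(\partial_{il}^{(\beta)}\big)^2 .$$
This is the Laplacian of a bi-invariant metric on $\mathbb G$, so it has the same expression in terms of left rotations. Its eigenspaces are finite-dimensional sums of isotypic components. Hence its spectral projections commute with every bounded operator that commutes with left translations. In the next two proofs we may therefore assume, by spectral truncation, that the given function is a finite sum of eigenfunctions.

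**Lemma 5.** *Let $r\le n/2$, $k\ge20$ and $j=r-k\ge1$. If $\varphi\in L^2$ is a function of $W_r$, then $M=\mathbb E[\varphi\mid W_j]$ satisfies*
$$\langle M,\mathcal LM\rangle\le C(r/k)\operatorname{Var}\varphi .$$

*Proof.* We treat $\beta=1$ and drop the superscript. If $i,l>j$, then $\partial_{il}M=0$. For $i\le j$, put $L_i=-\sum_{l>j}\partial_{il}^2$.

Condition on the first $j-1$ singular pairs. Then $L_j$ acts on $M$ as the spherical Laplacian in $u_j$, with eigenvalue at most $n_1a^2$ in degree $a$. Apply Lemma 2(ii) at rank $k+1$ in the complementary subspaces, and average. By the symmetry of $M$ in its $j$ pairs, for every $i\le j$,
$$\langle M,L_iM\rangle\le\frac{Cn_1}{k}\operatorname{Var}\varphi,\qquad\|L_iM\|^2\le\frac{Cn_1^2}{k}\operatorname{Var}\varphi. \tag{10}$$

It remains to treat $\partial_{ii'}$ with $i<i'\le j$. For $l>j$, the commutator $[\partial_{il},\partial_{i'l}]$ equals $\partial_{ii'}$ up to a sign independent of $l$. Sum the nonnegative operators $D^*D$, where $D=\partial_{il}\pm\mathrm i\,\partial_{i'l}$, over $l>j$. This gives
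$$L_i+L_{i'}\ \succeq\ \pm\,\mathrm i\,(n_1-j)\,\partial_{ii'} .$$
The two sides are self-adjoint and commute, so $(n_1-j)\|\partial_{ii'}M\|\le\|(L_i+L_{i'})M\|$. By (10), $\|\partial_{ii'}M\|^2\le(C/k)\operatorname{Var}\varphi$.

Altogether, $\sum_{i<l}\|\partial_{il}M\|^2\le C(jn_1+j^2)k^{-1}\operatorname{Var}\varphi$. Divide by $n_1$. ∎

Let $\mathcal Q_j\subset L^2(\mathbb G)$ be the space of functions
$$Q=x_{j+1}^\top A(W_j)\,x_{j+1},\qquad x_{j+1}=\big(\sqrt{n_1-j}\;u_{j+1},\ \sqrt{n_2-j}\;v_{j+1}\big).$$
Here $A(W_j)$ is symmetric, has traceless diagonal blocks, and annihilates $(u_i,0)$ and $(0,v_i)$ for $i\le j$. The spaces $\mathcal Q_j$, $j\le n/2$, are closed, mutually orthogonal and invariant under left translations.

Let $\xi$ be a standard Gaussian $\nu\times j$ matrix with blocks $G_1,G_2$. Let $U,V$ be the polar factors of these blocks. Then $W(\xi)=UV^\top$ has the law of $W_j$, and we regard $A$ as a function of $\xi$ through $W(\xi)$.

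**Lemma 6.** *Let $n\ge40$, $2\le j\le n/2$ and $Q\in\mathcal Q_j$. Let $B(\xi)$ be the entrywise orthogonal projection of $A$ onto the polynomials of degree at most $q$ in $\xi$. Then*
$$\mathbb E\|A-B\|_F^2\le\frac{C}{q+1}\big(\|Q\|^2+\langle Q,\mathcal LQ\rangle\big).$$

*Proof.* Let $Z$ range over the elementary skew matrices $e_ie_l^\top-e_le_i^\top$ of block $\beta$, and let $D_Z$ be differentiation along left translation by $e^{sZ}$. The function $D_ZQ\in\mathcal Q_j$ has coefficient matrix $D_ZA+[A,Z]$. Also $\sum_Z\|[A,Z]\|_F^2\le4n_\beta\|A\|_F^2$. By (5),
$$\sum_\beta\frac1{n_\beta}\sum_Z\mathbb E\|D_ZA\|_F^2\le C\big(\|Q\|^2+\langle Q,\mathcal LQ\rangle\big). \tag{11}$$

Every tangent vector $\dot U$ to the Stiefel manifold at $U$ equals $Z'U$ for a skew matrix with $\|Z'\|_F\le3\|\dot U\|_F$, namely
$$Z'=\dot UU^\top-U\dot U^\top-UU^\top\dot UU^\top .$$
The derivative of $G_1\mapsto U$ has norm at most $1/s_{\min}(G_1)$. The singular values of $G_1$ are independent of $(U,V)$. They satisfy $\mathbb Es_{\min}(G_1)^{-2}\le C/n_1$, by the tail bound [16, Prop. 10.4]
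$$\mathbb P\Big(s_{\min}(G_1)^{-1}\ge\frac{e\sqrt{n_1}\,y}{n_1-j+1}\Big)\le y^{-(n_1-j)}\qquad(y\ge1).$$
The same holds for $G_2$. By the chain rule, $\mathbb E\|\nabla_\xi A\|^2$ is at most a constant times the left side of (11).

The rank-deficient matrices form a set of codimension at least two, so $A$ belongs to the Gaussian Sobolev space. Its Hermite expansion gives $(q+1)\,\mathbb E\|A-B\|_F^2\le\mathbb E\|\nabla_\xi A\|^2$. ∎

### 4.4 The Role of Symmetry

The next lemma says that an equivariant polynomial matrix of low degree cannot be dominated by a few eigenvalues. It is the only place where $\omega$ enters.

**Lemma 7.** *Let $B(\xi)$ be a symmetric $\nu\times\nu$ matrix whose entries are polynomials of degree at most $q$. Suppose $B(\pi\xi O)=\pi B(\xi)\pi^\top$ for all $\pi\in\Gamma$ and $O\in O(j)$. Then*
$$\mathbb E\|B\|_{\rm op}^2\le9^q\min\{j,\omega\}^{-1/2}\;\mathbb E\|B\|_F^2 .$$

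*Proof.* Write $B=\sum_{s\le q}B_s$ in Wiener chaoses, with $B_s=I_s(T)$. The kernel $T$ has two matrix indices and $s$ Gaussian indices, and is symmetric in each group. It is invariant under $\Gamma\times O(j)$, and $\mathbb E\|B_s\|_F^2=s!\,\|T\|_F^2$.

For $0\le a\le s$, flatten $T$ into a matrix $T_a$ whose rows are indexed by one matrix index and $a$ Gaussian indices. The product formula [17, Thm. 2.7.10] reads
$$B_s^2=\sum_a a!\binom sa^2I_{2s-2a}(T_a^\top T_a),$$
with the kernels symmetrized in their Gaussian indices. Symmetrization does not increase the norm. Hence
$$\mathbb E\operatorname{tr}B_s^4\le s!^2\sum_a\binom sa^2\binom{2s-2a}{s-a}\|T_a^\top T_a\|_F^2\le9^s\,s!^2\,\|T\|_F^2\max_a\|T_a\|_{\rm op}^2. \tag{12}$$

The top eigenspace of $T_aT_a^\top$ is a $\Gamma\times O(j)$-invariant subspace of $\mathbb R^\nu\otimes(\mathbb R^\nu\otimes\mathbb R^j)^{\otimes a}$. We claim its dimension is at least $\min\{j,\omega\}/(a+1)$. A standard basis tensor has $a+1$ indices in $[\nu]$ and $a$ indices in $[j]$, and one of these two counts is odd.

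Suppose $a+1$ is odd. A sign matrix $\operatorname{diag}(\epsilon_i)\in\Gamma$ multiplies a basis tensor by $\prod_{i\in I}\epsilon_i$, where $I\subseteq[\nu]$ is the set of indices that occur an odd number of times. Thus $1\le|I|\le a+1$. An invariant subspace splits into joint eigenspaces of the sign matrices, labelled by such sets $I$, and $\Gamma$ permutes the labels that occur. The images of one label cover a whole orbit, so at least $\omega/(a+1)$ labels occur.

If $a$ is odd, the same argument with the signed permutation matrices in $O(j)$ gives at least $j/a$ labels. This proves the claim.

It follows that $\|T_a\|_{\rm op}^2\le(s+1)\|T\|_F^2/\min\{j,\omega\}$. By (12),
$$\mathbb E\|B_s\|_{\rm op}^2\le3^s\sqrt{(s+1)/\min\{j,\omega\}}\;\mathbb E\|B_s\|_F^2 .$$
Finally use $\|B\|_{\rm op}^2\le(q+1)\sum_s\|B_s\|_{\rm op}^2$ and $(q+1)^{3/2}\le3^q$. ∎

## 5 Proof of Theorem 1

Let $\mathcal G$ be the family of Lemma 1. Put
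$$f=\mathbf 1\{W_r\in\mathcal G\},\quad\sigma^2=p_r(1-p_r),\quad\delta=p_{r-1}-p_r,\quad\mu=\min\{r,\omega\},\quad\lambda=\log\mu .$$
We will choose small absolute constants $\eta$ and $c_0$, in that order, and then a large constant $\mu_1$. If $\mu\le\mu_1$, the theorem follows from Lemma 4. So assume
$$\mu>\mu_1,\qquad\delta\le c_0\,\sigma^2\sqrt{\lambda/r}. \tag{13}$$
It suffices to show that $\sigma=0$. Below, $o(1)$ denotes a quantity that tends to zero as $\mu\to\infty$, uniformly in $r$ and $\Omega$. Set
$$k_*=\Big\lceil\frac r{\eta\lambda}\Big\rceil,\qquad j_*=r-k_*,\qquad q=\Big\lfloor\frac\lambda{20}\Big\rfloor,\qquad t=\frac{\sqrt\lambda}2 .$$
For large $\mu_1$ we have $20\le k_*\le r/2$ and $t\ge1$.

**Step 1: reduction to quadratic forms.** Reveal the singular pairs in order. The Doob martingale of $f$ is $M_j=\mathbb E[f\mid W_j]$. Let $\sigma_j^2$, $\delta_j$, $\mathcal E_j$ and $A_j$ be the quantities of Lemma 3 for the link at $W_j$, at rank $r-j$. They are functions of $W_j$, and
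$$\mathbb E\sigma_j^2\le\sigma^2,\qquad\mathbb E\delta_j=\delta,\qquad\mathcal E_j^2=\frac{\sigma_j^2}{(r-j)^2}+\frac{\delta_j}{n-r}.$$
Extend $A_j$ by zero to $\mathbb R^\nu$. For $j<j_*$, the function $Q_j=x_{j+1}^\top A_jx_{j+1}$ is the orthogonal projection of $M_{j_*}$ onto $\mathcal Q_j$.

By Lemma 2(i),
$$\|M_{j+1}-M_j\|^2\le\|Q_j\|^2+\frac{C\sigma^2}{(r-j)^2},\qquad\|Q_j\|^2\le\frac{2\sigma^2}{r-j}.$$
So the higher harmonics contribute at most $C\sigma^2/k_*$ to $\operatorname{Var}M_{j_*}$. The steps $j<\sqrt r$ contribute at most $C\sigma^2/\sqrt r$. By Lemma 4 and (13),
$$\mathbb E\sigma_{j_*}^2\le K\sqrt{k_*}\,\delta\le Cc_0\eta^{-1/2}\sigma^2 .$$
Since $\sigma^2=\mathbb E\sigma_{j_*}^2+\operatorname{Var}M_{j_*}$, we obtain
$$\sigma^2\le\big(Cc_0\eta^{-1/2}+o(1)\big)\sigma^2+2\sum_{\sqrt r\le j<j_*}\mathbb E\|A_j\|_F^2. \tag{14}$$
All remaining sums run over $\sqrt r\le j<j_*$.

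**Step 2: the matrices $A_j$ are close to polynomials.** The projections onto the spaces $\mathcal Q_j$ are mutually orthogonal and commute with $\mathcal L$. By Lemma 5,
$$\sum_j\big(\|Q_j\|^2+\langle Q_j,\mathcal LQ_j\rangle\big)\le\sigma^2+\langle M_{j_*},\mathcal LM_{j_*}\rangle\le\frac{Cr}{k_*}\sigma^2\le C\eta\lambda\sigma^2 .$$
For each $j$ separately, realize $W_j$ as $W(\xi)$, and let $B_j$ be the polynomial approximation of $A_j$ from Lemma 6. Then
$$\sum_j\mathbb E\|A_j-B_j\|_F^2\le C\eta\sigma^2. \tag{15}$$

**Step 3: these polynomials have small operator norm.** Since $\mathcal G$ is $\Gamma$-invariant, $A_j(\pi_1W\pi_2^\top)=\pi A_j(W)\pi^\top$ for $\pi=\operatorname{diag}(\pi_1,\pi_2)\in\Gamma$. Also $W(\pi\xi O)=\pi_1W(\xi)\pi_2^\top$. Projection onto polynomials commutes with orthogonal changes of the Gaussian variables, so $B_j$ satisfies the hypothesis of Lemma 7.

We have $\min\{j,\omega\}\ge\sqrt\mu$ and $9^q\le\mu^{1/8}$. Moreover $\sum_j\mathbb E\|B_j\|_F^2\le\sum_j\|Q_j\|^2\le\sigma^2$. Hence
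$$t^2\sum_j\mathbb E\|B_j\|_{\rm op}^2\le\lambda\mu^{-1/8}\sigma^2=o(1)\,\sigma^2. \tag{16}$$

**Step 4: use of monotonicity.** For each value of $\xi$, apply (7) to the link, with $B$ the compression of $B_j$ to the space on which the link lives. Compression increases neither $\|A_j-B_j\|_F$ nor $\|B_j\|_{\rm op}$. Lemma 2(i) also gives the pointwise bound $\|A_j\|_F\le(r-j)^{-1/2}$. So the term $\delta_j/t$ in (7) may be replaced by $\min\{\delta_j/t,(r-j)^{-1/2}\}$. Squaring,
$$\|A_j\|_F^2\le C\Big(\frac{\delta_j}{t\sqrt{r-j}}+\|A_j-B_j\|_F^2+t^2\|B_j\|_{\rm op}^2+\mu^{1/4}\mathcal E_j^2\Big).$$

Take expectations and sum over $j$. The first term contributes at most $C\delta\sqrt r/t\le Cc_0\sigma^2$. The next two are bounded by (15) and (16). Since $n-r\ge r\ge\mu$, the last contributes at most
$$C\mu^{1/4}(\sigma^2/k_*+\delta)\le C\mu^{1/4}\big(\lambda/r+\sqrt{\lambda/r}\big)\sigma^2=o(1)\,\sigma^2 .$$
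Substituting in (14) gives
$$\sigma^2\le\big(C\eta+Cc_0\eta^{-1/2}+o(1)\big)\sigma^2 .$$
Choose $\eta$, then $c_0$, then $\mu_1$, so that the factor in parentheses is less than 1. Then $\sigma=0$. ∎

## 6 Phase Transition Studies: Proof of Theorem 2

Let $n_1=n_2=n$ and $d=2m+1$. Choose disjoint sets $S_1,\dots,S_\omega\subset[n]$ of size $d$. Sample row $i\le\omega$ on $S_i$, and sample all other rows completely. The orbits have sizes $\omega$, $n-\omega$, $\omega d$ and $n-\omega d$, so the smallest is $\omega$ for large $n$. We compute the limit of $p_r$ as $n\to\infty$, for fixed $1\le r\le d$.

Let $U,V$ be independent Haar $n\times r$ frames. Let $y_i$ be the shortest vector supported on $S_i$ with $y_i^\top V=e_i^\top U$. Put $Y_0=\sum_{i\le\omega}e_iy_i^\top$. The supports are disjoint, so $\|Y_0\|_{\rm op}=\max_i\|y_i\|_2$. By (3), recovery requires $\|Y_0\|_{\rm op}\le1$.

For the converse we use [2, Lemma 3.1]. It guarantees recovery under two conditions:

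- Sampling is injective on $\mathcal T=\{UF^\top+F'V^\top\}$.
- Some $Y$ supported on $\Omega$ satisfies $YV=U$, $Y^\top U=V$ and $\|Y-UV^\top\|_{\rm op}<1$.

Let $U'$ be $U$ with its first $\omega$ rows set to zero, and put
$$Y=Y_0+U'(U'^\top U')^{-1}(V^\top-U^\top Y_0).$$
This matrix is supported on $\Omega$. Since $Y_0V=U-U'$ and $U^\top U'=U'^\top U'$, it satisfies both linear equations. Also $\|U-U'\|_{\rm op}\to0$ in probability, and $U^\top Y_0=(U-U')^\top Y_0$. Thus $Y-UV^\top=Y_0+o(1)$ in operator norm, in probability, on the event $\|Y_0\|_{\rm op}\le1$.

For injectivity, let $H\in\mathcal T$ vanish on $\Omega$. The fully sampled rows give $U'F^\top(I-VV^\top)=0$, so $H=HVV^\top$. Each remaining row therefore lies in the range of $V$ and vanishes on a prescribed set of $d\ge r$ coordinates. Almost surely this forces it to be zero.

Any fixed number of rows of $\sqrt n\,U$ and $\sqrt n\,V$ converge to independent Gaussian vectors. So the $\|y_i\|_2^2$ converge jointly to independent copies of $g^\top(G^\top G)^{-1}g$, where $g\in\mathbb R^r$ and $G\in\mathbb R^{d\times r}$ are standard Gaussian. This variable has the law of a ratio $\chi_r^2/\chi_{d-r+1}^2$ of independent chi-squared variables. Hence
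$$p_r\longrightarrow\mathbb P\big(\chi_r^2<\chi_{d-r+1}^2\big)^\omega .$$
For $r=2a$, the beta–binomial identity turns the limit into $\mathbb P(\operatorname{Bin}(m,\frac12)\ge a)^\omega$.

Write $a=(m-z\sqrt m)/2$, and let $\Phi$ be the standard normal distribution function. The de Moivre–Laplace estimate for moderate deviations gives
$$\mathbb P\big(\operatorname{Bin}(m,\tfrac12)<a\big)=(1+o(1))\,\Phi(-z)$$
as $m\to\infty$, uniformly for $|z|\le C\sqrt{\log m}$. The set where $\Phi(z)^\omega\in[\frac13,\frac23]$ is an interval inside $|z|\le C\sqrt{\log(2\omega)}$. Across it, $\Phi(-z)$ changes by a factor of at least 2. Since the logarithmic derivative of $\Phi(-z)$ is $O(1+|z|)$, the interval has length at least $c/\sqrt{\log(2\omega)}$.

So for large $m$, and then large $n$, at least $c\sqrt{m/\log(2\omega)}$ even ranks have $p_r\in[\frac14,\frac34]$. The same estimate gives $r_0=m+O(\sqrt{m\log m})$. ∎

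## 7 Conclusions and Future Work

Symmetry of the sample set narrows the rank transition of nuclear norm minimization from the worst-case order $\sqrt{r_0}$ to $\sqrt{r_0/\log(2\min\{r_0,\omega\})}$. For $\omega\le r_0$, no better bound in terms of these two parameters is possible. The proof uses only heredity and $\Gamma$-invariance, so (2) holds for every family of partial isometries with those two properties.

Two questions remain open. The sample sets of Theorem 2 are irregular, and their transitions are caused by a few poorly sampled rows. They do not exclude a bounded width on LPS graphs, but proving it would require more than orbit sizes. We also do not know whether the Ramanujan property alone, without automorphisms, forces a width of $o(\sqrt{r_0})$.
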